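# NECESSITY OF RESTARTS IN MULTIDIMENSIONAL STOCHASTIC APPROXIMATION AND AN OSGOOD CRITERION FOR REMOVING THE RANDOMLY VARYING TRUNCATIONS

Claude

*Autonomous unpublished manuscript*

The Robbins-Monro (RM) algorithm with randomly varying truncations needs no growth conditions, but it restarts whenever a bound is crossed. We ask whether restarts can be avoided in dimension $m\ge2$, for errors that do not depend on the measurement points. We prove that any algorithm converging a.s. for the negative gradients of all smooth coercive functions with one critical point must restart: on suitable convex problems it returns, with high probability, arbitrarily often from arbitrarily far away to a fixed ball. This holds even for exact measurements. We then fix an error sequence whose averages tend to zero a.s. and a concave modulus $\omega$. Some algorithm that asymptotically follows the associated differential equation converges for all bounded regression functions with a Liapunov function and modulus of continuity $O(\omega)$ if and only if

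$$\int_0^1\frac{dr}{\omega(r)}=\infty .$$

stochastic approximation \* randomly varying truncation \* restart \* lower bound \* Osgood condition

## 1. Introduction

For the RM algorithm [1] with step-size $1/n$, Clark [2] proved that convergence is equivalent to the law of large numbers for the errors, assuming linear growth of the regression function and a quadratic Liapunov function. Chen, Guo and Gao [3] removed both assumptions by means of the truncations of Chen and Zhu [4]. In their algorithm an estimate which crosses the current bound is sent back to a fixed point, and the bound is raised. The device has become standard [5, 6].

A restart discards the progress made so far, and several substitutes have been proposed, among them scaled measurements [7], adapted step-sizes [8] and expanding projections [9]. There are also stability criteria for the unmodified algorithm [10, 11]. All these results assume more than the existence of a Liapunov function. In the other direction, Patel and Berahas [12] and Varner and Patel [13] constructed objective functions without globally Lipschitz gradients on which particular gradient methods diverge. These are the closest negative results that we know. They leave open whether some other method attains the generality of [3] without restarting.

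We show that none does when $m\ge2$. The lower bound applies to arbitrary randomized algorithms with unlimited memory, and it uses only gradients of functions with a single critical point. If all the errors admitted by the convergence theorem of [3] are to be tolerated, a nonrandom algorithm must moreover spend a positive upper density of its measurements on returns.

We then determine how much regularity makes restarts unnecessary for the algorithms to which the ordinary differential equation (ODE) method applies. The answer is Osgood's condition [14]. In particular, a global Hölder condition of any order less than one is insufficient, however the step-sizes are adapted.

Changing a function where an algorithm does not look is the resisting oracle method of Nemirovsky and Yudin [15]. Lemma 1 is related to Alberti's Lusin-type theorem for gradients [16], which does not control critical points. The sufficiency of Osgood's condition rests on shadowing, an idea used for stochastic approximation by Benaïm [17]. The main new construction is the one which proves its necessity (Lemmas 2 and 3).

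We write $\|x\|$ for the Euclidean norm, $x^\tau$ for the transpose, and $v_x$, $v_{xx}$ for the gradient and Hessian of $v$. Throughout, $m\ge2$.

## 2. Main results

A continuous function $h:R^m\to R^m$ is measured at points $x_n$:

$$y_{n+1}=h(x_n)+\xi_{n+1},\qquad n\ge1. \tag{1}$$

The errors $\xi_n$ are given random vectors, the same for all $h$ and all choices of the points. They may be dependent, or identically zero. An *algorithm* is a sequence of Borel rules

$$x_n=F_n(U,y_2,\dots,y_n), \tag{2}$$

where the random variable $U$ allows randomization. We write $x_n^h$ for the points produced by (1)-(2). They are defined even when $h$ has no zero. By induction, at each sample point,

$$h(x_n^f)=f(x_n^f)\ \text{ for } n<N\quad\Longrightarrow\quad x_n^h=x_n^f\ \text{ for } n\le N. \tag{3}$$

The conditions of the convergence theorem of [3] are the following.

A. $(1/n)\sum_{i=1}^n\xi_{i+1}\to0$ a.s.

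B. $h(x^0)=0$, and some $C^2$ function $v$ satisfies $v(x^0)=0$, $v(x)\to\infty$ as $\|x\|\to\infty$, and

$$v(x)>0,\qquad h^\tau(x)v_x(x)<0,\qquad \forall x\ne x^0 .$$

We say that an algorithm *converges for $h$* if $x_n^h\to x^0$ a.s.

Let $\mathcal V$ be the set of $C^\infty$ functions $v$ which tend to infinity with $\|x\|$ and have exactly one critical point $x^0$, where $v(x^0)=0$ and $v_{xx}(x^0)$ is positive definite. For $v\in\mathcal V$, the function $h=-v_x$ satisfies Condition B. Fix a unit vector $e$, and let $x_n^e$ be the points produced for the constant function $e$.

**Theorem 1.** *Let the algorithm and the errors be arbitrary, and let $p$ be the probability that $\|x_n^e\|$ either is bounded or tends to infinity. For every $\eta>0$ there is a $v\in\mathcal V$ such that, with $h=-v_x$,*

$$P\big(h(x_n^h)=e\ \text{ for all } n\big)\ge p-\eta. \tag{4}$$

*Consequently, an algorithm which converges for all $-v_x$, $v\in\mathcal V$, satisfies*

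$$\liminf_{n\to\infty}\|x_n^e\|<\infty,\qquad \limsup_{n\to\infty}\|x_n^e\|=\infty\quad a.s. \tag{5}$$

*For such an algorithm and any $\eta>0$ there is an $R$ with the following property. For all $R'>R$ and $k\ge1$ there is a convex $v\in\mathcal V$, with $v_x$ and $v_{xx}$ bounded, for which the points pass from $\{\|x\|>R'\}$ to $\{\|x\|\le R\}$ at least $k$ times with probability at least $1-\eta$.*

**Remark 1.** With exact measurements, $p=1$ for every method whose increments are nonnegative combinations of the measurements made so far. This covers arbitrary step-size rules, clipping, normalization and momentum. We also have $p=1$ for

$$x_{n+1}=x_n+a_ny_{n+1} \tag{6}$$

when the $a_n\ge0$ are bounded and predictable and the errors are martingale differences with bounded conditional variances. Indeed, $\sum_{i<n}a_i\xi_{i+1}$ converges a.s. on $\{\sum a_i<\infty\}$ and is a.s. $o(\sum_{i<n}a_i)$ elsewhere.

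When all errors satisfying Condition A must be tolerated, brief returns are not enough.

**Theorem 2.** *Suppose that a nonrandom algorithm converges for every bounded $C^\infty$ function satisfying Condition* B *and every bounded nonrandom error sequence satisfying Condition* A. *Let $x_n$ be the points it produces when all measurements equal $e$. Then $\{x_n\}$ is unbounded and, for some $R$,*

$$\limsup_{n\to\infty}\frac1n\,\#\{i\le n:\|x_i\|\le R\}>0. \tag{7}$$

**Remark 2.** The upper limit in (7) cannot be replaced by a lower limit. For the algorithm of [3] the truncation times $n_k$ satisfy $n_{k+1}/n_k\to\infty$ on these data, and only $O(n_k)$ of the first $n_{k+1}$ points lie in a given ball. (The restriction placed in [3] on the first bound is inessential; see [5, Chapter 2].)

We now turn to regression functions of known regularity. Let $\omega$ be continuous and concave on $[0,\infty)$, with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. Then $\omega$ is nondecreasing and subadditive, and $\omega(r)\ge\omega(1)\min(r,1)$. Let $\mathcal H_\omega$ be the set of $h$ which satisfy Condition B and, for some $C=C(h)$,

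$$\|h(x)-h(x')\|\le C\omega(\|x-x'\|),\qquad\forall x,x'. \tag{8}$$

We say that an algorithm *follows the ODE* if it has the following property for every bounded uniformly continuous $f:R^m\to R^m$. At almost every sample point there are numbers $a_n\ge0$, $a_n\to0$, such that $x_n=x_n^f$ and $t_n=\sum_{i<n}a_i$ satisfy

$$\lim_{n\to\infty}\ \sup_{k\ge n,\ t_k-t_n\le1}\Big\|x_k-x_n-\sum_{i=n}^{k-1}a_if(x_i)\Big\|=0. \tag{9}$$

**Remark 3.** Relation (9) is the condition of Kushner and Clark [18], except that the $a_n$ may depend in any way on $f$ and on the sample point. For the errors of Remark 1, it holds for (6) with any predictable $a_n\ge0$ such that $\sum a_n^2<\infty$ a.s. It continues to hold if one adds a momentum term $\beta(x_n-x_{n-1})$, $0\le\beta<1$, or inserts trial measurements at distances tending to zero. The algorithm of [3] does not follow the ODE, since for $f=e$ it restarts infinitely often.

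**Theorem 3.** *For given errors satisfying Condition* A, *the following are equivalent.*

(a) $\int_0^1dr/\omega(r)=\infty$.

(b) *There are nonrandom, nonincreasing $a_n\to0$ such that the untruncated algorithm* (6) *converges for every $h\in\mathcal H_\omega$ and every $x_1$.*

(c) *Some algorithm which follows the ODE converges for every bounded $h\in\mathcal H_\omega$.*

*If* (a) *fails, then for arbitrary errors, every algorithm which follows the ODE and every $\eta>0$, there is a bounded $h\in\mathcal H_\omega$ such that*

$$P\big(\|h(x_n^h)\|\ge1\ \text{ for all } n\big)\ge1-\eta. \tag{10}$$

The step-sizes in (b) depend on $\omega$ and on the law of the errors. They are very small, and we make no claim about their efficiency.

The last theorem shows that further local smoothness does not prevent divergence.

**Theorem 4.** *Let the errors be i.i.d. with a density and independent of $U$, and let $\eta>0$.*

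(i) *If $\|x_n^e\|\to\infty$ a.s., then $P(\|x_n^h\|\to\infty)\ge1-\eta$ for some $h=-v_x$ with $v\in\mathcal V$ real analytic.*

(ii) *If* (a) *fails and the algorithm follows the ODE with $\sum a_n=\infty$ a.s., then $P(\|x_n^h\|\to\infty)\ge1-\eta$ for some bounded $C^\infty$ function $h\in\mathcal H_\omega$.*

## 3. Construction of the regression functions

This section involves no probability. For $\ell\ge4$ let $Q_1,Q_2,\dots$ be the open cubes $c_k+(-\ell/2,\ell/2)^m$, where $c_k$ runs through $\ell Z^m$.

**Lemma 1.** *For any compact sets $K_k\subset Q_k$ there is a $v\in\mathcal V$ such that $-v_x=e$ on every $K_k$.*

**Proof.** Let $x^0$ be a vertex of one of the cubes. Take an even convex $C^\infty$ function $\psi$ with $\psi(0)=0$, $\psi''(0)>0$ and $\psi'=1$ on $[1,\infty)$. With superscripts in parentheses denoting coordinates, set

$$W(x)=2\sum_{i=1}^m\psi\big((x-x^0)^{(i)}\big).$$

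Then $W\in\mathcal V$. On the closed ball $B_k$ with centre $c_k$ and radius $\ell/4$, the function $W$ is affine, and its gradient $g_k$ has norm $2\sqrt m$. Since $m\ge2$, there is a rotation $O_k=\exp S_k$, with $S_k$ skew-symmetric, such that $O_ke=-g_k/\|g_k\|$.

Enlarge $K_k$ to a closed cube in $Q_k$ which has centre $c_k$ and contains $B_k$. Let $\chi_k$ be a $C^\infty$ function with compact support in $Q_k$ and equal to one on $K_k$. Let $\Psi_k$ be the flow of $-\chi_k(x)(x-c_k)$ for time $\log(2\sqrt m)$, followed by the flow of $\chi_k(x)S_k(x-c_k)$ for time one. The first flow shrinks $K_k$ into $B_k$, and the second rotates $B_k$. Hence

$$\Psi_k(x)=c_k+\frac{O_k(x-c_k)}{2\sqrt m}\in B_k,\qquad W(\Psi_k(x))=W(c_k)-e^\tau(x-c_k),\qquad x\in K_k .$$

Each $\Psi_k$ is the identity outside a compact subset of $Q_k$. Together they define a diffeomorphism $\Psi$ of $R^m$ which is the identity near $x^0$ and moves no point by more than $\ell\sqrt m$. The function $v=W\circ\Psi$ has the required properties. ∎

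For the rest of this section assume that

$$I\equiv\int_0^{1/2}\frac{dr}{\omega(r)}<\infty .$$

Write $x=(s,z,w_1,\dots,w_{m-2})$ and $[r]_a^b=\max(a,\min(r,b))$. Let $\varphi$ be the odd function of period 2 with $\varphi(z)=-\omega(\min(z,1-z))$ on $[0,1]$. Define

$$\alpha(s)=2\pi I\,(-\sin2\pi s)^+,\qquad g(s,z)=\alpha(s)\,\varphi(z+\lfloor s\rfloor), \tag{11}$$

$$f(x)=\big(1,\ g(s,z),\ -[w_1]_{-1}^1,\dots,-[w_{m-2}]_{-1}^1\big). \tag{12}$$

For each integer $k$, the function $\alpha$ vanishes on $[k,k+\frac12]$ and has integral $2I$ over $[k+\frac12,k+1]$. Since $\varphi(z+1)=-\varphi(z)$, the function $g$ is the product of $\varphi(z)$ and the bounded Lipschitz function $(-1)^{\lfloor s\rfloor}\alpha(s)$. Also $|\varphi(z)-\varphi(z')|\le2\omega(|z-z'|)$. Thus $f$ is bounded and satisfies (8), and $g$ is odd in $z$.

The field $f$ acts like a Galton board. For $k<s<k+1$ the lines on which $z+k$ is even attract solutions in finite time, and in the next period the same lines repel. Arbitrarily small pushes between the periods therefore decide whether all solutions descend with mean slope $-1$ or all rise with mean slope $1$. We first show that a sequence satisfying (9) leaves room for a channel along the descending diagonal. We then use hidden pushes to drive every true solution into that channel.

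**Lemma 2.** *Let $\{x_n\}$ satisfy* (9) *for the function* (12), *with $a_n\ge0$, $a_n\to0$. If $\sum a_n<\infty$, then $\{x_n\}$ is bounded. Otherwise $s_n\to\infty$, and $z_n+s_n$ either is bounded or tends to $+\infty$.*

**Proof.** In the first case (9) shows that $\{x_n\}$ is a Cauchy sequence. Suppose that $\sum a_n=\infty$. Since $a_n\to0$, we have $x_{n+1}-x_n\to0$, and (9) also holds with $t_k-t_n\le2$. Its first coordinate gives $s_n\to\infty$. Put $\nu_k=\min\{n:s_n\ge k\}$. As $k\to\infty$,

$$t_{\nu_{k+1}}-t_{\nu_k}\to1,\qquad k-o(1)\le s_i<k+1\quad(\nu_k\le i<\nu_{k+1}). \tag{13}$$

Set $Z_k=z_{\nu_k}+k$. We claim that, for all large $k$ and all even integers $J$,

$$Z_k\ge J\quad\Longrightarrow\quad Z_{k+1}\ge J. \tag{14}$$

If (14) fails, then $\zeta_i=z_i+k-J$ satisfies $\zeta_{\nu_k}\ge0$ and $\zeta_{\nu_{k+1}}<-1$. Let $n'$ be the first index after $\nu_k$ with $\zeta_{n'}<-1$, and let $n-1$ be the last index before $n'$ with $\zeta_{n-1}\ge0$. Then $\zeta_n\ge-o(1)$, and $\zeta_i\in[-1,0]$ for $n\le i<n'$.

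For these $i$ we have $g(s_i,z_i)=\alpha(s_i)\varphi(\zeta_i)\ge0$ if $s_i\ge k$. If $s_i<k$, then $\alpha(s_i)=o(1)$ by (13). So (9) gives $\zeta_{n'}\ge-o(1)$, uniformly in $J$. For large $k$ this contradicts $\zeta_{n'}<-1$, and (14) follows.

By (14), $Z_k$ is bounded or tends to $+\infty$. By (9) and (13), $z_n+s_n-Z_k$ is bounded uniformly for $\nu_k\le n<\nu_{k+1}$ and large $k$. This proves the lemma. ∎

**Lemma 3.** *Let $b$ be a $C^\infty$ function with $0\le b'\le1$, $b''$ bounded and $b(s)\to\infty$ as $s\to\infty$. Let $s_0$ be an integer, $c\in(\frac18,\frac38)$, and $\delta_k\in(0,\frac18)$ for integers $k\ge s_0$. Then there is a bounded $h\in\mathcal H_\omega$ which equals $f$ outside the set*

$$E=\{s>s_0,\ |z+s-b(s)|<2\}\ \cup\ \bigcup_{k\ge s_0}\{|s-k-c|<\delta_k\}. \tag{15}$$

**Proof.** Put $u=z+s-b(s)$, $L=2+\sup|g|$, and

$$\theta(s)=\sum_{k\ge s_0}(\delta_k-|s-k-c|)^+,\qquad \lambda=[s-s_0]_0^1\,\big[2-|u|\big]_0^1 .$$

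Keep the last $m-2$ components of $f$, and replace the first two by

$$\begin{aligned}
h_1&=1-(1-u^2)^+\,[s-s_0-1]_0^2,\\
h_2&=(1-\lambda)\big(g(s,z)-\theta(s)[u]_{-1}^1\big)-\lambda\big(L[u]_{-1}^1+(1-b'(s))h_1\big).
\end{aligned} \tag{16}$$

Then $h=f$ outside $E$. The components of $h$ are sums of products of $g$ and bounded Lipschitz functions, so $h$ is bounded and satisfies (8).

To verify Condition B we use Kurzweil's converse theorem [19] (see also [20]) in the following form. Suppose that $h$ is bounded and continuous and that $x^0$ is a stable equilibrium of $\dot x=h(x)$. Suppose also that all solutions, which need not be unique, tend to $x^0$ uniformly for initial points in bounded sets. Then Condition B holds with a $C^\infty$ function $v$.

The coordinates $w_i$ are decoupled and have the required behaviour, so we consider only $(s,z)$. On the set $T=\{s\ge s_0+1,\ |u|\le1\}$, with $r=s-s_0-1$, the equation reads

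$$\dot u=-Lu,\qquad \dot r=1-(1-u^2)\min(r,2).$$

The field points strictly into $T$ along its boundary, so no solution leaves $T$. The equilibrium $u=0$, $r=1$ is stable and attracts bounded subsets of $T$ uniformly. It remains to show that solutions starting in a given bounded set enter $T$ within a bounded time.

Before entering $T$ a solution has $\dot s=1$, so we may use $s$ as time. Let $k_0$ be the first integer value of $s$ which it meets with $k_0\ge s_0+1$. From then until it enters $T$, either $u>1$ throughout or $u<-1$ throughout.

Suppose that $u>1$. By (16) and the choice of $L$,

$$\frac{dz}{ds}\le g(s,z)-\theta(s). \tag{17}$$

Let $k\ge k_0$ be an integer and $J$ an even integer with $z(k)+k\le J+1$. On $[k,k+1]$ put $\zeta=z+k-J$, so that $\zeta(k)\le1$. On $[k,k+\frac12]$ we have $g=0$, while $\theta$ has positive integral. Hence $\zeta(k+\frac12)<1$.

On $[k+\frac12,k+1]$, (17) gives $\zeta'\le-\alpha(s)|\varphi(\zeta)|$ whenever $0\le\zeta\le1$. Moreover,

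$$\int_0^1\frac{d\zeta}{|\varphi(\zeta)|}=2I=\int_{k+1/2}^{k+1}\alpha(s)\,ds .$$

Thus $\zeta$ becomes nonpositive by time $k+1$, and it cannot become positive again in this interval. We obtain $z(k+1)+(k+1)\le J+1$.

By induction and the boundedness of $h$, the sum $z+s$ is bounded above by a constant depending only on the set of initial points. Since $u>1$ and $b(s)\to\infty$, this bounds $s$.

If $u<-1$, then (16) gives $dz/ds\ge g(s,z)+\theta(s)$. Since $g$ is odd in $z$, the function $-z$ satisfies (17), and so $s-z$ is bounded above. Then $-1>u\ge2s-b(s)-\text{const}$. This again bounds $s$, because $b'\le1$. ∎

## 4. Proofs of Theorems 1 and 2

We shall use the following fact twice. If countably many random variables $d_k$ are a.s. positive on an event $G$, then for every $\eta>0$ there are arbitrarily small constants $\delta_k>0$ such that

$$P\big(G\cap\{d_k<\delta_k\ \text{ for some } k\}\big)\le\eta. \tag{18}$$

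Indeed, $P(G\cap\{d_k<\delta\})\to0$ as $\delta\to0$ for each $k$.

**Proof of Theorem 1.** Take $R_0$ so large that the event

$$G=\{\sup_n\|x_n^e\|\le R_0\}\cup\{\|x_n^e\|\to\infty\}$$

has probability at least $p-\eta/2$. The laws of the coordinates of all the $x_n^e$ have only countably many atoms. We can therefore choose $\ell>\max(4,2R_0)$ so that a.s. no $x_n^e$ lies on the boundary of any $Q_k$.

On $G$, each $d_k=\inf_n\operatorname{dist}(x_n^e,\partial Q_k)$ is then a.s. positive. Choose $\delta_k$ by (18), with $\eta/2$ in place of $\eta$, and apply Lemma 1 to

$$K_k=\{x\in Q_k:\operatorname{dist}(x,\partial Q_k)\ge\delta_k\}.$$

With probability at least $p-\eta$, all the $x_n^e$ lie in $\bigcup K_k$, where $h=e$. Now (3) gives (4).

On the event in (4), $x_n^h$ cannot tend to a zero of $h$. Hence an algorithm which converges for all $-v_x$, $v\in\mathcal V$, has $p=0$. This is (5).

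For the last assertion choose $R$ with $P(\liminf\|x_n^e\|<R)>1-\eta$. Given $R'$ and $k$, by (5) there are $N$ and $\rho>1$ such that, with probability at least $1-\eta$, the points $x_1^e,\dots,x_N^e$ make $k$ of the required passages and have norm at most $\rho$.

Take a $C^\infty$ function $\psi$ which vanishes on $[0,\rho]$, has $0<\psi''\le1$ on $(\rho,\infty)$, and has $\psi'(r)\to2$ as $r\to\infty$. After addition of a constant, $v(x)=\psi(\|x\|)-e^\tau x$ belongs to $\mathcal V$. It is convex, $v_x$ and $v_{xx}$ are bounded, and $-v_x=e$ for $\|x\|\le\rho$. The assertion follows from (3). ∎

**Proof of Theorem 2.** For $v$ as in Lemma 1, the function

$$h=-\sqrt2\,v_x\big/\sqrt{1+\|v_x\|^2} \tag{19}$$

is bounded and $C^\infty$, satisfies Condition B, and equals $e$ on every $K_k$. If $\{x_n\}$ were bounded, we could place it in a single $K_k$, and the algorithm would fail for (19) with zero errors.

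Suppose that (7) fails for every $R$. Choose $\ell$ so that no $x_n$ lies on the boundary of a cube. Then $N_k(n)=\#\{i\le n:x_i\in Q_k\}$ is $o(n)$ for each $k$. Take $n_k$ such that $N_k(n)\le2^{-k}n$ for $n\ge n_k$, and let $K_k=Q_k\cap\{x_1,\dots,x_{n_k}\}$.

The number of $i\le n$ with $x_i\in Q_k\setminus K_k$ is $o(n)$, and it is at most $2^{-k}n$ for every $n$. Summing over $k$, we find by dominated convergence that the indices $i$ with $x_i\notin\bigcup K_k$ have density zero.

Define $h$ by (19) and put $\xi_{n+1}=e-h(x_n)$. These errors are bounded and vanish outside a set of density zero, so they satisfy Condition A. All measurements equal $e$, and the algorithm produces $\{x_n\}$. But $h(x_n)=e$ for infinitely many $n$, which contradicts $x_n\to x^0$. ∎

## 5. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** *Necessity of* (a). Assume that (a) fails. We prove (10), which also shows that (c) implies (a).

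Run the algorithm on the function (12) and write $x_n=x_n^f$. By Lemma 2, a.s. one of the following events occurs:

$$\begin{aligned}
G_1&=\{\sup_n\|x_n\|<\infty\},\\
G_2&=\{s_n\to\infty,\ \sup_n|z_n+s_n|<\infty\},\\
G_3&=\{s_n\to\infty,\ z_n+s_n\to\infty\}.
\end{aligned}$$

On $G_3$, for each $j$, only finitely many $n$ have $z_n+s_n<j+2$. Hence there are numbers $r_j$, $j\ge1$, with $r_{j+1}\ge r_j+2$ and

$$P\big(G_3\cap\{s_n\ge r_j\text{ and }z_n+s_n<j+2\text{ for some }n\}\big)\le2^{-j}\eta/3 .$$

Let $b(s)=\sum_jb_0(s-r_j)$, where $b_0$ is $C^\infty$, vanishes on $(-\infty,0]$, equals one on $[2,\infty)$, and has $0\le b_0'\le1$. Then $b$ is as in Lemma 3, and $b\le j$ on $[r_j,r_{j+1}]$. On $G_3$, apart from an event of probability at most $\eta/3$, we thus have $z_n+s_n-b(s_n)\ge2$ whenever $s_n\ge r_1$.

Next take an integer $s_0\ge r_1$ so large that, apart from an event of probability at most $\eta/3$,

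$$\sup_{n\ge1}s_n\le s_0\ \text{ on }G_1,\qquad \sup_{n\ge1}(z_n+s_n)\le b(s_0)-2\ \text{ on }G_2 .$$

Let $G$ be the complement of the two exceptional events. On $G$, a.s. no $x_n$ lies in the first set in (15).

Finally choose $c\in(\frac18,\frac38)$ so that a.s. no $s_n-c$ is an integer. For each integer $k\ge s_0$, the variable $d_k=\inf_n|s_n-k-c|$ is a.s. positive on $G$. Choose $\delta_k<\frac18$ by (18), with $\eta/3$ in place of $\eta$.

With probability at least $1-\eta$, no $x_n$ lies in $E$. For the function $h$ of Lemma 3, (3) then gives $x_n^h=x_n$ and $\|h(x_n^h)\|=\|f(x_n)\|\ge1$ for all $n$.

*Sufficiency of* (a). Assume (a), and put $\Gamma(r)=\int_r^1d\rho/\omega(\rho)$. This function is strictly decreasing, and $\Gamma(0)=\infty$. For $j\ge1$ define $\rho_j\in(0,2^{-j})$ by

$$\Gamma(\rho_j)=\Gamma(2^{-j})+j^2. \tag{20}$$

Let $S_n=\sum_{i=1}^{n-1}\xi_{i+1}$. By Condition A there are integers $n_0=1,n_1,n_2,\dots$ such that, for $j\ge1$,

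$$n_j\ge2n_{j-1},\qquad n_j\ge\exp(j^2)/\rho_j,\qquad P\Big(\sup_{n\ge n_j}\|S_n\|/n>\rho_j/8\Big)\le2^{-j}.$$

Set $a_n=1/(n_{j+1}-n_j)$ for $n_j\le n<n_{j+1}$. These step-sizes are nonincreasing and tend to zero, and $t_{n_j}=j$. By the Borel-Cantelli lemma, a.s. for all large $j$,

$$\Big\|\sum_{i=n_j}^{k-1}a_i\xi_{i+1}\Big\|=\frac{\|S_k-S_{n_j}\|}{n_{j+1}-n_j}\le\frac{\rho_j}2,\qquad n_j\le k\le n_{j+1}. \tag{21}$$

Fix such a sample point, an $h\in\mathcal H_\omega$ and an initial point. Since $\omega$ is concave, $\|h(x)\|\le C_1(1+\|x\|)$. By (21) and Gronwall's inequality, $1+\|x_k\|\le2\exp(C_1)(1+\|x_{n_j}\|)$ for large $j$ and $n_j\le k\le n_{j+1}$. Hence $\|h(x_k)\|=O(\exp(C_2j))$ in this range.

Define a continuous path $Y_j$ on $[j,j+1]$ by $Y_j(j)=x_{n_j}$ and $\dot Y_j=h(x_k)$ on $(t_k,t_{k+1})$. Since $a_k\le\rho_j\exp(-j^2)$, for large $j$ and $n_j\le k<n_{j+1}$ we have

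$$\|x_k-Y_j(t)\|\le\tfrac12\rho_j+a_k\|h(x_k)\|\le\rho_j,\qquad t_k\le t\le t_{k+1}. \tag{22}$$

If $d(t)$ is the distance between two solutions of $\dot x=h(x)$, then $|\dot d|\le C\omega(d)$ wherever $d>0$. By (a), solutions are unique in both time directions. By linear growth they define a flow $\Phi_t$, $t\in R$, and

$$\Gamma(\|\Phi_t(x)-\Phi_t(x')\|)\ge\Gamma(\|x-x'\|)-C|t|. \tag{23}$$

Let $D(t)=\rho_j+\|Y_j(t)-\Phi_{t-j}(x_{n_j})\|$. By (8) and (22), $\dot D\le C\omega(D)$ almost everywhere, so $\Gamma(D(t))\ge\Gamma(\rho_j)-C$ on $[j,j+1]$. By (21),

$$\|x_k-\Phi_{t_k-j}(x_{n_j})\|\le D(t_k),\qquad n_j\le k\le n_{j+1}.$$

Put $p_k=\Phi_{-t_k}(x_k)$. Applying (23) with $t=-t_k$ and using (20), we obtain for large $j$

$$\Gamma(\|p_k-p_{n_j}\|)\ge\Gamma(\rho_j)-C(j+2)\ge\Gamma(2^{-j}),\qquad n_j\le k\le n_{j+1}.$$

Thus $\|p_k-p_{n_j}\|\le2^{-j}$, and $\{p_k\}$ is bounded. Under Condition B the flow carries bounded sets to $x^0$ uniformly. Therefore $x_k=\Phi_{t_k}(p_k)\to x^0$, which proves (b).

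It remains to deduce (c) from (b). Apply (b) to $h(x)=-x/\max(1,\|x\|)$, which belongs to $\mathcal H_\omega$. Since $x_n\to0$ a.s.,

$$\sum_{i=n}^{k-1}a_i\xi_{i+1}=x_k-x_n-\sum_{i=n}^{k-1}a_ih(x_i)\xrightarrow[n\to\infty]{}0$$

uniformly over $k\ge n$ with $t_k-t_n\le1$. For the recursion (6) and any $f$, the left side is the vector appearing in (9). So (6) follows the ODE, and (c) holds. ∎

**Remark 4.** For gradients Osgood's condition is not needed. Given any $\omega$, replace (20) by a choice of $\rho_j\le\exp(-j^2)$ with $\omega(\rho_j)\le2^{-j}$. Let $h=-v_x$, $v\in\mathcal V$, satisfy (8). The proof of (22) did not use (a), and (22) gives

$$\frac{d}{dt}v(Y_j)=-h^\tau(Y_j)h(x_k)\le-\tfrac12\|h(Y_j)\|^2+\tfrac12C^24^{-j}.$$

The jumps of $v$ between consecutive paths are $O(\rho_j\exp(C_2j))$, hence summable. So $v$ converges along the paths, and $\sum_j\int\|h(Y_j)\|^2dt<\infty$. The limit of $v$ must then be zero, and $x_n\to x^0$. Thus, under Condition A, no modulus of continuity can be prescribed for the gradients in Theorem 1.

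**Proof of Theorem 4.** In each case the constructions above give an $h$ with $P(\|x_n^h\|\to\infty)\ge1-\eta/3$. We first show that sufficiently close approximations of $h$ retain most of this probability.

Let $A_k=\{k-1\le\|x\|<k\}$, $k\ge1$. Choose integers $N_k$ so that, with probability at least $1-2\eta/3$, the sequence $x_n^h$ visits each $A_k$ at most $N_k$ times. Translation is continuous in $L^1$. Hence there are $\varepsilon_k>0$ such that the laws of $\xi_2$ and $\xi_2+d$ have total variation distance at most $2^{-k}\eta/(3N_k)$ whenever $\|d\|\le\varepsilon_k$. Suppose that

$$\|\tilde h-h\|\le\varepsilon_k\ \text{ on }A_k,\qquad k\ge1. \tag{24}$$

Run the algorithm on $h$ and on $\tilde h$ with the same $U$. As long as the two runs have received the same measurements, couple the next measurements maximally. The probability that the runs first separate at one of the first $N_k$ visits to $A_k$ is at most $2^{-k}\eta/3$. Consequently $P(\|x_n^{\tilde h}\|\to\infty)\ge1-\eta$.

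For (i) we use Whitney's approximation theorem [21]: for any $C^\infty$ function $v$ and positive continuous function $\varepsilon(x)$, there is a real analytic $\tilde v$ whose derivatives of orders zero to two differ from those of $v$ by less than $\varepsilon(x)$ at each $x$.

Take a closed ball about $x^0$ on which $v_{xx}$ is positive definite. Choose $\varepsilon(\cdot)$ so small that $|\tilde v-v|\le1$, that $\tilde h=-\tilde v_x$ satisfies (24), that $\tilde v_{xx}$ is positive definite on the ball, and that $\tilde v_x\ne0$ outside it. Then $\tilde v$ has exactly one critical point, and $\tilde v-\min\tilde v\in\mathcal V$.

For (ii), note that the function (16) is $C^\infty$ near its zero $x^0$. Take a $C^\infty$ partition of unity $\{\chi_j\}_{j\ge0}$ with uniformly bounded gradients and with at most two terms nonzero at any point. Let $\chi_0$ be supported in a ball about $x^0$ in which $h$ is smooth, and let the other terms be supported in compact annuli not containing $x^0$. Set

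$$\tilde h=\chi_0h+\sum_{j\ge1}\chi_jh^{[j]},$$

where $h^{[j]}$ is a mollification of $h$. Mollification preserves the bound on $\|h\|$ and the constant in (8). Hence $\tilde h$ is bounded and $C^\infty$ and satisfies (8).

Let $v$ be a Liapunov function for $h$. If the mollifications are fine enough, then (24) holds and $(h^{[j]})^\tau v_x<0$ on the support of $\chi_j$ for every $j\ge1$. So $\tilde h$ satisfies Condition B with the same $v$, and the theorem is proved. ∎
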